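# Sharp limits on approximating worst-case constraint violation by expected violation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Optimization becomes less conservative when a budget is allowed on the sum of the violations of its $m$ constraints. The worst case of this sum is hard to handle, and Roos and den Hertog (2020) bound its worst-case expectation instead. We determine how closely the second model can reproduce the first on nominally feasible solutions, measured by the factor by which the budget may be exceeded. For right-hand side uncertainty and a given budget, their linear model can always be calibrated to attain the factor $\sqrt m$. When $m$ is a square, no ambiguity set that restricts the marginals separately guarantees less. If one such ambiguity set must serve all budgets, the optimal guarantee is $\Theta(\sqrt{m\log m})$. For left-hand side uncertainty, the optimal guarantee of models that are separable over the constraints is $m$. We also show that dual decision rules of degree $k<m$ have worst-case factor exactly $m/k$ for polyhedral right-hand side uncertainty, and that the quadratic rule of Roos and den Hertog never improves on the linear rule. The calibrations are independent of the objective and constraint matrix, but are NP-hard to find in general.

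**Keywords:** robust optimization, sum-of-max constraints, ambiguity, lower bounds

## 1 Introduction

A robust solution must satisfy every constraint in every scenario, which can be expensive. Roos and den Hertog (2020) therefore allow the sum of the violations to be as large as a budget $\alpha$. Enforcing this for all scenarios requires the maximization of a convex function, and they discuss two ways around that difficulty. One is a safe approximation based on a quadratic decision rule. The other, which they adopt, bounds the worst-case expected violation given the support, mean and mean absolute deviation (MAD) of each parameter. For right-hand side uncertainty this takes only $m$ additional variables.

Expected violation is a criterion in its own right, and they do not claim that it approximates the worst case. In this paper we ask how well it can, and whether a more elaborate model would do better. We say that a model has *factor* $\rho$ if it accepts every solution with worst-case violation at most $\alpha$, and none with worst-case violation above $\rho\alpha$. Three lines of earlier work are close to this question.

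Sum-of-max constraints are treated with decision rules by Gorissen and den Hertog (2013), Ardestani-Jaafari and Delage (2016) and Roos et al. (2018). The resulting approximations are exact in special cases, such as box and integer-budget sets on the right-hand side. Thomä et al. (2024) show that a standard class of lifted piecewise affine rules does not improve on affine rules in robust problems. Our observation on the quadratic rule is of the same kind, and we go on to determine the value of every higher degree.

Approximation after preprocessing gives square-root guarantees for particular problem classes. Feige and Jozeph (2014) obtain $O(\sqrt m)$ for weighted stable sets in a fixed graph on $m$ vertices, and Bazzi et al. (2019) turn this into a linear formulation. Ben-Tal et al. (2020) dominate an uncertainty set using one point and the total excess over that point. This yields an $O(\sqrt m)$-approximation of the cost of two-stage covering problems. Our model for a single budget has the same shape. Its guarantee, however, concerns the violation, needs no sign restrictions on the data, and has the optimal constant.

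Sketches of valuation functions use John's ellipsoid to approximate a monotone norm within $\sqrt m$ by the square root of a separable function (Goemans et al., 2009; Badanidiyuru et al., 2012; Balcan et al., 2012). By homogeneity, one such function serves all budgets. The worst-case violation is not homogeneous, and we show that this conclusion fails for it by a factor of order exactly $\sqrt{\log m}$.

Our main results concern nominally feasible solutions under right-hand side uncertainty. All lower bounds are worst-case statements over uncertainty sets.

- For every compact uncertainty set and every budget, some mean-MAD model has factor $\sqrt m$. For square $m$ this is optimal among all separable models (Theorem 1).
- For every compact uncertainty set, one distribution has factor $O(\sqrt{m\log m})$ at all budgets simultaneously (Theorem 2). No separable model guarantees a smaller order (Theorem 3).

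We complement these with three results on other formulations:

- For every fixed $C$, mixed-binary semidefinite models of size $m^C$ have worst-case factor $\Omega(\sqrt m)$, with a constant depending on $C$ (Section 2.4).
- Dual decision rules of degree $k<m$, applied to a given polyhedral description, have worst-case factor $m/k$ (Theorem 5).
- For left-hand side uncertainty, models that are separable over the constraints have worst-case factor $m$ (Theorem 6).

Section 2 treats right-hand side uncertainty, Section 3 treats left-hand side uncertainty, and Section 4 concludes.

## 2 Right-Hand Side Uncertainty

### 2.1 Problem Definition

Let $U\subset\mathbb R^m$ be convex and compact, with nominal scenario $\bar b\in U$. Write $t^+=\max\{t,0\}$ and

$$V(b,y)=\sum_{i=1}^m(b_i-y_i)^+,\qquad F(y)=\max_{b\in U}V(b,y).$$

The worst-case model of Roos and den Hertog (2020) is

$$v(\alpha)=\inf_x\{c^\top x : F(Ax)\le\alpha,\ Ax\ge\bar b\},\tag{P1}$$

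and their expected violation model, with ambiguity set $\mathcal P$ and threshold $r$, is

$$\inf_x\Big\{c^\top x:\ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}V(b,Ax)\le r,\ Ax\ge\bar b\Big\}.\tag{P2}$$

Both constrain $x$ through $y=Ax$ only. Let $Y=\{y:y\ge\bar b\}$ and $K_\alpha=\{y\in Y:F(y)\le\alpha\}$. A set $S\subseteq Y$ has *factor $\rho$ at budget $\alpha>0$* if

$$K_\alpha\subseteq S\subseteq K_{\rho\alpha}.$$

In that case $v(\rho\alpha)\le\inf\{c^\top x:Ax\in S\}\le v(\alpha)$ for all $A$ and $c$. A function $\Phi$ has factor $\rho$ at budget $\alpha$ if one of its sublevel sets $\{y\in Y:\Phi(y)\le r\}$ does.

We call $\Phi$ *separable* if $\Phi(y)=\sum_i\varphi_i(y_i)$ with real-valued nonincreasing $\varphi_i$. The expected violation under any fixed distribution with finite mean is separable. So is the function in (P2), when finite, if $\mathcal P$ restricts each marginal separately, with or without independence. For a mean-MAD set with mean $\bar b$, MADs $d_i$ and upper support bounds $u_i$, this function on $Y$ is

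$$\Phi(y)=\sum_{i=1}^m p_i(u_i-y_i)^+,\qquad p_i=\frac{d_i}{2(u_i-\bar b_i)},\tag{1}$$

where terms with $u_i=\bar b_i$ vanish (Roos and den Hertog, 2020, Section 2.3). In particular, for any $u\ge\bar b$, supports $[2\bar b_i-u_i,u_i]$ and $d_i=u_i-\bar b_i$ give $\Phi(y)=\frac12V(u,y)$.

Let $h_i=\max_{b\in U}b_i$. The function $F$ is convex and continuous, and with minima taken componentwise,

$$F(y)\ge h_i-y_i,\qquad F(y)\le F(u)+V(u,y),\qquad F(\min\{y,y'\})\le F(y)+F(y').\tag{2}$$

We also use a standard form of the minimax theorem.

**Lemma 1.** *Let $\mathcal G$ be a family of continuous convex functions on a nonempty compact convex set $\mathcal C$. If every finite convex combination of members of $\mathcal G$ is nonpositive somewhere on $\mathcal C$, then all members are nonpositive at a common point.*

*Proof.* By compactness it suffices to consider finitely many members $g_1,\dots,g_N$. If there is no common point, the closed convex set $\{z:z\ge(g_j(u))_j\text{ for some }u\in\mathcal C\}$ misses the origin. Strict separation gives a convex combination that is positive on $\mathcal C$. □

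### 2.2 Approximating a Single Violation Budget

For a given budget, one well-chosen scenario gives the optimal guarantee.

**Theorem 1.** *(i) For every $U$ and $\alpha>0$ there is a vector $u$ with $\bar b\le u\le h$ such that $V(u,\cdot)$ has factor $\sqrt m$ at budget $\alpha$.*

*(ii) If $m$ is a square, there is a polytope $U$ for which no separable function has a factor below $\sqrt m$ at budget $1$.*

*Proof.* (i) Let $\ell_i=\max\{\bar b_i,h_i-\alpha\}$, $B=\prod_i[\ell_i,h_i]$ and $K=\{y\in K_\alpha:y\le h\}$. The set $K$ is compact, contains $h$, and lies in $B$ by (2). We claim that some $u\in B$ satisfies

$$V(b,u)+V(u,y)\le\sqrt m\,\alpha\qquad\forall b\in U,\ y\in K.\tag{3}$$

By Lemma 1 it suffices to achieve (3) in expectation for a given finitely supported distribution of $(b,y)$. This expectation depends only on the separate laws of $b$ and $y$, so we may take them independent.

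Let $f_i(t)=\mathbb P(b_i>t)$ and $q_i(t)=\mathbb P(y_i\le t)$. For $u\in B$,

$$\mathbb E(b_i-u_i)^++\mathbb E(u_i-y_i)^+=\int_{u_i}^{h_i}f_i\,dt+\int_{\ell_i}^{u_i}q_i\,dt.$$

Since $q_i-f_i$ is nondecreasing, we can choose $u_i\in[\ell_i,h_i]$ such that this equals $\int_{\ell_i}^{h_i}\min\{f_i,q_i\}\,dt$. By independence,

$$\sum_i\int_{\mathbb R}f_iq_i\,dt=\sum_i\int_{\mathbb R}\mathbb P(y_i\le t<b_i)\,dt=\mathbb EV(b,y)\le\alpha.$$

The intervals $[\ell_i,h_i]$ have total length at most $m\alpha$. The Cauchy–Schwarz inequality thus gives

$$\sum_i\int_{\ell_i}^{h_i}\min\{f_i,q_i\}\,dt\le\sum_i\int_{\ell_i}^{h_i}\sqrt{f_iq_i}\,dt\le\sqrt{m\alpha\cdot\alpha},$$

which proves (3).

Set $r=\max_{y\in K}V(u,y)$. If $y\in K_\alpha$, then $\min\{y,h\}\in K$ and $V(u,y)=V(u,\min\{y,h\})\le r$. Conversely, if $V(u,y)\le r$, then $F(y)\le F(u)+r\le\sqrt m\,\alpha$ by (2) and (3).

(ii) Arrange the $m=n^2$ constraints in an $n\times n$ grid. Let $U$ be the convex hull of $\bar b=0$ and the indicator vectors of the horizontal lines. Agrawal et al. (2012) use the same partition to obtain a large correlation gap.

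For a line $L$, let $y^L$ be zero on $L$ and one elsewhere. Then $F(y^L)=1$ for vertical $L$, and $F(y^L)=n$ for horizontal $L$. Each cell lies on one line of each kind, so a separable $\Phi$ has the same sum over both families. A sublevel set that contains the entire vertical family therefore contains a member of the horizontal family. □

We remark that $u$ need not belong to $U$, and that finding it is a preprocessing task that is hard in general. For a graph on $m$ vertices, take $\bar b=0$ and $U=\{b\in[-1,1]^m:b_i+b_j\le0\text{ for all edges }ij\}$. Then $F(0)$ is the stability number. Given models of factor $\rho$ for $\alpha=1,\dots,m$, the least $\alpha$ whose model accepts $0$ satisfies $\alpha\le F(0)\le\rho\alpha$. Such an estimate is NP-hard to obtain for $\rho=m^{1-\epsilon}$ and any fixed $\epsilon>0$ (Zuckerman, 2007).

### 2.3 Approximating All Violation Budgets

Roos and den Hertog (2020) trace a trade-off curve by fixing the ambiguity set and varying the threshold. This calls for one function that has a small factor at every budget. Mean-MAD information does not suffice for that purpose.

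**Proposition 1.** *The function $V(h,\cdot)$ has factor $m$ at all budgets. For $m\ge2$, $\bar b=0$ and $U=\operatorname{conv}\{0,e_1,\dots,e_m\}$, no function of the form (1) has a factor $\rho<m$ at all budgets.*

*Proof.* The first claim follows from $F(y)\le V(h,y)\le mF(y)$. For the second, note that $F(y)=\max_i(1-y_i)^+$. A factor $\rho$ at all budgets implies that $F(y')\le\rho F(y)$ whenever $\Phi(y')\le\Phi(y)$.

Both functions vanish at $M\mathbf 1$ for large $M$. Hence $\Phi(y')=0$ implies $F(y')=0$, which forces $p>0$ and $u\ge\mathbf 1$. Suppose that $u_i>1$, and let $y'$ equal $1-\delta$ in one coordinate $j\ne i$ and $M$ elsewhere. For small $\delta>0$ we have $\Phi(y')\le\Phi(\mathbf 1)$ and $F(y')>0=F(\mathbf 1)$, a contradiction. Thus $u=\mathbf 1$.

Now take $y=(1-1/m)\mathbf 1$ and $y'=\mathbf 1-e_j$, with $p_j$ minimal. Then $\Phi(y')\le\Phi(y)$ and $F(y')=mF(y)>0$. □

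A distribution with scenarios at many scales does much better. Its expected violation tracks the *square* of the worst-case violation. We exclude the trivial case $F(\bar b)=0$, in which $F$ vanishes on $Y$.

**Theorem 2.** *Let $J=\lceil\log_2(2m)\rceil$ and $F(\bar b)>0$. There are vectors $u^1,u^2,\dots$ between $\bar b$ and $h$ such that the expected violation $\Phi(y)=\sum_{l\ge1}2^{-l}V(u^l,y)$ satisfies*

$$\tfrac23F(y)^2\le F(\bar b)\,\Phi(y)\le16mJ\,F(y)^2\qquad\forall y\in Y.$$

*In particular, $\Phi$ has factor $\sqrt{24mJ}$ at all budgets.*

*Proof.* Rescale such that $F(\bar b)=1$, so that $F\le1$ on $Y$. Let $\mathcal C$ be the set of sequences $(u^l)$ with $\bar b\le u^l\le h$ and $F(u^l)\le2^{-l}$. It is nonempty, convex, and compact in the product topology. For fixed $y$, the value $\Phi(y)$ is convex in the sequence, and continuous because the series converges uniformly.

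Every sequence in $\mathcal C$ satisfies the lower bound. If $F(y)>0$, choose $l_0\ge1$ with $\sigma=2^{-l_0}\in[F(y)/2,F(y)]$. By (2),

$$\Phi(y)\ge\sum_{l\ge l_0}2^{-l}\big(F(y)-2^{-l}\big)=2\sigma F(y)-\tfrac43\sigma^2\ge\tfrac23F(y)^2.$$

By Lemma 1, it remains to achieve the upper bound in expectation for a given finitely supported distribution of $y\in Y$. Points with $F(y)=0$ satisfy $y\ge h$ and contribute nothing. For $j\ge0$, let $E_j$ be the event $2^{-j-1}<F(y)\le2^{-j}$. We consider only those $j$ with $\mathbb P(E_j)>0$, and define

$$q_{ij}(t)=\mathbb P(y_i\le t\mid E_j),\qquad\tau_{lj}=2J\,2^{l-j},\qquad v^{lj}_i=\min\big(\{h_i\}\cup\{t:q_{ij}(t)\ge\tau_{lj}\}\big).$$

Then $\bar b\le v^{lj}\le h$. For $b\in U$ we have $q_{ij}\ge\tau_{lj}$ on $[v_i^{lj},b_i)$, so

$$\tau_{lj}V(b,v^{lj})\le\sum_i\int_{-\infty}^{b_i}q_{ij}\,dt=\mathbb E[V(b,y)\mid E_j]\le2^{-j}.$$

Hence $F(v^{lj})\le2^{-l}/(2J)$.

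Call $j$ *active* for $l$ if $2^{-l}/(2m)<2^{-j}\le2^{-l}$. At most $J$ indices are active. Let $u^l$ be the componentwise minimum of the active $v^{lj}$ and the vector $\max\{\bar b,\,h-\frac{2^{-l}}{2m}\mathbf 1\}$. The last vector has worst-case violation at most $2^{-l}/2$. By (2) we get $F(u^l)\le2^{-l}$, so $(u^l)\in\mathcal C$.

For all $i$, $j$ and $l$ we have

$$t<u_i^l\quad\Longrightarrow\quad q_{ij}(t)<\tau_{lj}.\tag{4}$$

For active $j$ this holds by construction. If $2^{-j}>2^{-l}$, it holds because $\tau_{lj}>1$. If $2^{-j}\le2^{-l}/(2m)$, then $y_i\ge\max\{\bar b_i,h_i-2^{-j}\}\ge u_i^l$ on $E_j$, so $q_{ij}(t)=0$.

Since $y_i\ge h_i-2^{-j}$ on $E_j$,

$$\mathbb E[\Phi(y)\mid E_j]=\sum_i\int_{h_i-2^{-j}}^{h_i}\ \sum_{l:\,t<u_i^l}2^{-l}q_{ij}(t)\,dt.$$

By (4), every term of the inner sum is below $2J2^{-j}$. These terms are taken from a geometric sequence with ratio $1/2$, so their sum is at most $4J2^{-j}$. Therefore

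$$\mathbb E[\Phi(y)\mid E_j]\le4mJ\,4^{-j}\le16mJ\,\mathbb E[F(y)^2\mid E_j].$$

Averaging over $j$ completes the proof. □

The distribution can be given mean $\bar b$ by mixing it equally with its reflection in $\bar b$, which merely halves $\Phi$ on $Y$.

The logarithm in Theorem 2 arises because each scenario must serve about $\log m$ scales at once. This loss cannot be avoided.

**Theorem 3.** *Let $m=J4^J$ for a positive integer $J$. There is a polytope $U$ such that every separable function that has factor $\rho$ at all budgets satisfies*

$$\rho\ge\frac{\sqrt{mJ}}8\ge\frac{\sqrt{m\log_2m}}{14}.$$

The proof, given in Appendix A, divides the constraints into $J$ groups. It constructs poor solutions, for which one scenario causes violations of a different size in each group. It also constructs good solutions, for which each of the scenarios that generate $U$ violates at most one constraint. Weighted across scales, the two families have the same marginals, so a separable function cannot tell them apart.

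Adding constraints without uncertainty extends the order of this bound to all $m$. The optimal guarantee for the whole curve is thus $\Theta(\sqrt{m\log m})$.

### 2.4 Using Arbitrary Compact Formulations

We next drop separability. The following argument adapts the counting method of Badanidiyuru et al. (2012) and Balcan et al. (2012). Recall that the VC dimension of a family of sets is the largest number of points from which its members cut out every subset.

**Theorem 4.** *Let $m=n^2$ with $n$ prime, and let $1\le k<n$ be an integer. Let $\mathcal S$ be a family of subsets of $\mathbb R^m_+$ of VC dimension below $n^{k+1}$. There is a polytope $U$ with $\bar b=0$ and at most $n^{k+1}+1$ vertices for which no member of $\mathcal S$ has a factor below $\sqrt m/k$ at budget $k$.*

*Proof.* Index the constraints by $\mathbb F_n^2$. For each of the $n^{k+1}$ polynomials $f$ over $\mathbb F_n$ of degree at most $k$, let $\chi_f$ be the indicator vector of its graph. Given a set $\mathcal F$ of such polynomials, let $U$ be the convex hull of $0$ and $\{\chi_f:f\in\mathcal F\}$.

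Two distinct graphs share at most $k$ points. Hence $F(\mathbf 1-\chi_f)$ equals $n$ for $f\in\mathcal F$ and is at most $k$ otherwise. A set with a factor below $n/k$ at budget $k$ thus contains $\mathbf 1-\chi_f$ exactly when $f\notin\mathcal F$. If $\mathcal S$ had such a member for every $\mathcal F$, its VC dimension would be at least $n^{k+1}$. □

Goldberg and Jerrum (1995) show that a family defined by an existential formula over the reals has polynomial VC dimension, provided that the formula has polynomially many parameters, quantified variables and polynomial relations of bounded degree. This covers projections of semidefinite systems with at most $m^C$ continuous or binary variables and matrix order at most $m^C$. Indeed, $M\succeq0$ can be written as $M=LL^\top$, and $z\in\{0,1\}$ as $z^2=z$.

For large $m$, Theorem 4 then applies with $k$ depending only on $C$. In the worst case, such models therefore improve on Theorem 1 by at most a constant factor. We note that the polytope used has polynomially many vertices, but their number may exceed $m^C$.

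### 2.5 Using Nonlinear Decision Rules

Let $U=\{P\xi:D\xi\le d\}$, where $\{\xi:D\xi\le d\}$ is a nonempty polytope. Equations can be written as pairs of inequalities. Since $V(b,y)=\max_{w\in[0,1]^m}w^\top(b-y)$, duality shows that $F(y)\le r$ if and only if some function $\lambda$ satisfies

$$\lambda(w)\ge0,\qquad D^\top\lambda(w)=P^\top w,\qquad d^\top\lambda(w)-y^\top w\le r\qquad\forall w\in[0,1]^m.\tag{5}$$

This is the reformulation of Roos et al. (2018). Theorem 1 of Roos and den Hertog (2020) is derived from a rule that adds multiples of $w_i^2$, $w_i(1-w_i)$ and $(1-w_i)^2$ to an affine one. Their argument shows that this rule is at least as tight as the affine rule. The two are in fact equivalent.

**Proposition 2.** *If a rule $\lambda(w)=\sum_i\lambda^i(w_i)$ satisfies (5) for given $y$ and $r$, then so does an affine rule.*

*Proof.* The affine rule $\sum_i[(1-w_i)\lambda^i(0)+w_i\lambda^i(1)]$ agrees with $\lambda$ on $\{0,1\}^m$. For an affine rule, (5) holds on the cube as soon as it holds at the vertices. □

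Any gain must therefore come from products of different coordinates. Let $F_k(y)$ be the infimum of those $r$ for which a polynomial rule of degree at most $k$ satisfies (5).

**Theorem 5.** *Let $1\le k<m$. Then $F\le F_k\le\frac mkF$. For every $\epsilon>0$ there are a description with $2m+2$ inequalities and a nominal scenario $\bar b$ such that $F(\bar b)=k$ and $F_k(\bar b)\ge m-\epsilon$.*

*Proof.* Clearly $F\le F_k$. For $S\subseteq\{1,\dots,m\}$, let $\lambda^S$ satisfy the conditions in (5) at the point $w=\mathbf 1_S$, with $r=F(y)$. Given $w$, draw $S$ by choosing a uniformly random $k$-element set and keeping each of its elements $i$ independently with probability $w_i$. Then $\mathbb E\mathbf 1_S=\frac kmw$. The rule $\lambda(w)=\frac mk\mathbb E\lambda^S$ thus has degree at most $k$ and satisfies (5) with $r=\frac mkF(y)$.

For the lower bound, let $L>k+1$, $\xi=(s,t)\in\mathbb R^m\times\mathbb R$ and $P\xi=s-t\mathbf 1$, with the description

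$$0\le s_i\le t\quad(i=1,\dots,m),\qquad t\le L,\qquad\sum_is_i\le(k+1)(t-1).$$

These inequalities imply $t\ge1$. Take $y=\bar b=-\mathbf 1$, which corresponds to $(s,t)=(0,1)$. The violation of constraint $i$ is $(1-t+s_i)^+\le1$. Any $k+1$ of the numbers $1-t+s_i$ have a nonpositive sum, so at most $k$ constraints are violated. The choice $(s,t)=(L\mathbf 1_S,L)$ with $|S|=k$ then shows that $F(y)=k$.

Let $\lambda$ have degree at most $k$ and satisfy (5), and let $\theta(w)$ be the multiplier of the last inequality. For every $\xi$, feasible or not,

$$r\ge w^\top(P\xi-y)+\lambda(w)^\top(d-D\xi).\tag{6}$$

At $\xi=0$ only the last inequality fails. With $w=\mathbf 1$, (6) thus gives $r\ge m-(k+1)\theta(\mathbf 1)$.

For binary $w$ with at most $k$ ones, the point $\xi=(Lw,L)$ is feasible and has slack at least $L-k-1$ in the last inequality. Hence (6) gives $0\le\theta(w)\le r/(L-k-1)$. Since $\theta$ has degree at most $k$, multilinear interpolation yields

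$$\theta(\mathbf 1)=\sum_{|S|\le k}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\theta(\mathbf 1_T)\le\frac{3^m\,r}{L-k-1}.$$

Therefore $r\ge m\big/\big(1+\frac{(k+1)3^m}{L-k-1}\big)$, which tends to $m$ as $L\to\infty$. □

The safe approximation $\{y\in Y:F_k(y)\le\rho\alpha\}$ is thus guaranteed to contain $K_\alpha$, for all descriptions and budgets, exactly when $\rho\ge m/k$. Decision rules need no preprocessing, but they require degree at least $\sqrt m$ to match the guarantee of one calibrated scenario.

## 3 Left-Hand Side Uncertainty

The proofs of Theorems 1 and 2 use that each violation depends on the decision through one scalar. With two uncertain coefficients per constraint, the square-root guarantees are lost. Fix $0<\epsilon<1$ and consider

$$(\mathbf 1+\epsilon\zeta)^\top x_i\ge1,\qquad x_i\in\mathbb R^2,\quad i=1,\dots,m,\tag{7}$$

where all constraints share a vector $\zeta$ in the unit disc, with nominal value $0$. Let $F(x)$ be the worst-case sum of violations. Factors are defined as before, on the nominally feasible $x$.

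**Theorem 6.** *For (7) there is a budget at which no function $\Phi(x)=\sum_i\varphi_i(x_i)$ with real-valued $\varphi_i$ has a factor below $m$. The sum of the constraint wise worst-case violations has factor $m$ at all budgets.*

*Proof.* The second claim holds because that sum lies between $F$ and $mF$. For the first, take distinct nonnegative unit vectors $v_1,\dots,v_m\in\mathbb R^2$ and $0<\delta<1$. Set $z_l=\kappa_lv_l$, where $\kappa_l=(1-\delta)/(\mathbf 1^\top v_l-\epsilon)$. Then

$$1-(\mathbf 1+\epsilon\zeta)^\top z_l=\delta-\epsilon\kappa_l(1+\zeta^\top v_l).$$

This expression has maximum $\delta$ at $\zeta=-v_l$. It is positive only on a cap of the disc that shrinks to $-v_l$ as $\delta\to0$. Fix $\delta$ so small that the $m$ caps are disjoint and miss the origin.

The $m$ cyclic shifts of $(z_1,\dots,z_m)$ then have $F=\delta$, while the $m$ points $(z_l,\dots,z_l)$ have $F=m\delta$. All are nominally feasible, and $\Phi$ has the same sum over both families. A sublevel set that contains the first family therefore meets the second. □

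Theorem 6 covers the worst-case expected violation under any ambiguity set that restricts the distribution of each row separately and keeps its zero coefficients certain.

## 4 Conclusion

For right-hand side uncertainty, the linear model of Roos and den Hertog (2020) can be calibrated to reproduce a given worst-case violation budget within a factor $\sqrt m$. In the worst case, richer marginal information cannot improve this for square $m$, and mixed-binary semidefinite models of a fixed polynomial size gain at most a constant. Richer information does matter for the whole trade-off curve, where it lowers the optimal factor from $m$ to $\Theta(\sqrt{m\log m})$.

These guarantees are worst-case statements, and particular uncertainty sets admit much smaller factors. Natural next steps are to identify the sets for which the calibration can be computed efficiently, and to close the constant gap between Theorems 2 and 3.

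## A Proof of Theorem 3

*Proof.* Let $N=4^J$. Index the constraints by pairs $(g,s)$, with group $g\in\{0,\dots,J-1\}$ and $s\in\mathbb Z_N$. For $0\le e\le2J$, let $H_e$ be the subgroup of $\mathbb Z_N$ of order $2^e$. These subgroups are nested.

**The uncertainty set.** For $l\in\{0,\dots,J-1\}$ and $a\in\mathbb Z_N$, let

$$R_{l,a}=\{(g,s):s\in a+H_{l+g}\}.$$

Let $b^{l,a}$ equal $-2^{J+l-g-1}$ at $(g,s)\in R_{l,a}$ and $-N$ elsewhere. Let $U$ be the convex hull of these scenarios and $\bar b=-N\mathbf 1$. By convexity of $V(\cdot,y)$, we have $F(y)=\max_{l,a}V(b^{l,a},y)$ on $Y$.

**Poor solutions.** Let $y^{l,a}\in Y$ equal $-2^{J+l-g}$ at $(g,s)\in R_{l,a}$ and $0$ elsewhere. The scenario $b^{l,a}$ shows that

$$F(y^{l,a})\ge\sum_{g=0}^{J-1}2^{l+g}\,2^{J+l-g-1}=J\,2^{J-1}4^l.\tag{8}$$

**Good solutions.** For $j\in\{1,\dots,2J\}$, let $G_j$ be the set of groups $g$ with $0\le j+g-J\le J-1$. This set is empty for $j=2J$. We construct a set $T_j$ that consists of $N2^{J-j-2g-1}$ constraints from each group $g\in G_j$ and satisfies

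$$s-s'\notin H_{j+g+g'-J}\qquad\text{for all distinct }(g,s),(g',s')\in T_j.\tag{9}$$

The subgroup indices lie in $\{0,\dots,2J-2\}$, and the required cardinalities are integers.

Choose the elements one at a time, treating the groups in decreasing order. When an element of group $g$ is to be added, the number of values of $s$ excluded by earlier elements is at most

$$\sum_{g'\in G_j,\ g'\ge g}N2^{J-j-2g'-1}\cdot2^{j+g+g'-J}=\frac N2\sum_{g'\in G_j,\ g'\ge g}2^{g-g'}<N.$$

A choice is therefore always available.

Let $z^{j,a}\in Y$ equal $-2^j$ on $T_j+a=\{(g,s+a):(g,s)\in T_j\}$ and $0$ elsewhere. Note that $T_j+a$ also satisfies (9). If $z^{j,a}$ violates constraint $(g,s)$ in scenario $b^{l,a'}$, then $(g,s)$ lies in both $T_j+a$ and $R_{l,a'}$. Moreover $2^{J+l-g-1}<2^j$, that is, $l\le j+g-J$.

Two violated constraints $(g,s)$ and $(g',s')$ with $g\le g'$ would thus satisfy

$$s-s'\in H_{l+g'}\subseteq H_{j+g+g'-J},$$

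contrary to (9). Hence each $b^{l,a'}$ violates at most one constraint, and

$$F(z^{j,a})\le2^j.\tag{10}$$

**Comparing the two families.** Let $\Phi=\sum_{g,s}\varphi_{g,s}$ be separable with factor $\rho$ at all budgets. After subtracting constants we may assume $\varphi_{g,s}(0)=0$. By monotonicity,

$$c_{g,l}=\sum_{s\in\mathbb Z_N}\varphi_{g,s}\big(-2^{J+l-g}\big)\ge0,\qquad g,l\in\{0,\dots,J-1\}.$$

Let $\beta_l$ and $\gamma_j$ be the averages of $\Phi(y^{l,a})$ and $\Phi(z^{j,a})$ over $a\in\mathbb Z_N$. A constraint of group $g$ lies in $R_{l,a}$ for a fraction $2^{l+g-2J}$ of the shifts $a$. If $j=J+l-g$, it lies in $T_j+a$ for a fraction $2^{-l-g-1}$. Hence

$$\beta_l=\sum_g2^{l+g-2J}c_{g,l},\qquad\gamma_j=\sum_{(g,l):\,J+l-g=j}2^{-l-g-1}c_{g,l}\ge0.$$

It follows that

$$\sum_{l=0}^{J-1}16^{-l}\beta_l=\sum_{g,l}2^{g-3l-2J}c_{g,l}=2\sum_{j=1}^{2J}4^{-j}\gamma_j\le\frac58\sum_{l=0}^{J-1}16^{-l}\max\{\gamma_{2l+1},\gamma_{2l+2}\}.$$

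Thus $\beta_l\le\max\{\gamma_{2l+1},\gamma_{2l+2}\}$ for some $l$.

Take the budget $\alpha=4^{l+1}$. By (10), $K_\alpha$ contains all points $z^{2l+1,a}$ and $z^{2l+2,a}$. A sublevel set of $\Phi$ that contains $K_\alpha$ therefore has threshold at least $\beta_l$, and so it contains some $y^{l,a}$. By (8),

$$\rho\ge\frac{J\,2^{J-1}4^l}{4^{l+1}}=\frac{J2^J}8=\frac{\sqrt{mJ}}8.$$

Finally, $\log_2m=2J+\log_2J\le3J$ and $8\sqrt3<14$, which gives the second inequality of the theorem. □
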